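# On a short convergence proof for non-monotone derivative-free algorithms with box constraints

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem of García-Palomares, García-Urrea and Rodríguez-Hernández for non-monotone pattern search with space decomposition: a subsequence of discrete quasi-minimal points tends to a Karush–Kuhn–Tucker point of the box-constrained problem. The hypotheses are those of the original analysis. They include strict differentiability at limit points, and two conditions used there implicitly: the reference values never increase, and the number of directions per iteration is bounded. The proof sets to zero the gradient components whose downhill coordinate step leaves the box. Every search direction that descends for the resulting vector is feasible, so the unconstrained argument applies. One proof covers the sequential, decomposed and parallel algorithms.

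**Keywords:** derivative free; non-monotone; box constraints; space decomposition; discrete quasi-minimal points

**AMS Subject Classification:** 65K05; 90C56

## 1. Introduction

The subject of this paper is the convergence of pattern search (PS) for the box-constrained optimization problem (BCOP)

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n: s\le x\le t\},$$

where $s<t$ and only values of $f:\mathcal F\to\mathbb R$ are available.

García-Palomares, García-Urrea and Rodríguez-Hernández [10] introduced non-monotone (NM) PS algorithms that explore one block of variables at a time. Their main result [10, Theorem 2.8 and Proposition 2.12] says that, under the assumptions recalled in Section 1.6, a subsequence of discrete quasi-minimal points (DQPs) converges to a Karush–Kuhn–Tucker (KKT) point. Our objective is to prove it as one would prove an unconstrained result, with a single elementary lemma accounting for the bounds. No result from [10] or from the PS literature is used in the proof.

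The rest of this section reviews earlier work and fixes the setting. Section 2 contains the proof, and Section 3 applies it to the parallel algorithm. Section 4, which is not needed for convergence, gives a stopping estimate and shows that the two implicit conditions cannot be omitted. Section 5 compares the argument with earlier ones.

### 1.1 *Notation*

We follow [10]. Superscripts denote components, the subscript $i$ counts iterations, $N=\{1,\dots,n\}$, and $e_1,\dots,e_n$ are the coordinate vectors. For $M\subseteq N$, let $\mathcal R^M=\{x\in\mathbb R^n:x^k=0\text{ for }k\notin M\}$. The set of non-negative combinations of a finite set $\mathcal D$ is $\mathcal D^+$, with $\emptyset^+=\{0\}$.

Directions have Euclidean norm one. We write $\mathcal D_i\to\mathcal D_*$ when the sets $\mathcal D_i$, viewed as lists of a common length, converge term by term.

### 1.2 *Derivative free*

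The unconstrained argument is brief [1,6]. Failed trials with vanishing steps show that the gradient at a limit point has a non-negative product with every limit direction. If these directions span $\mathbb R^n$ non-negatively, the gradient is zero.

With bounds, a trial can also fail because it is infeasible, and it then says nothing about the gradient. The usual remedy goes back to Lewis and Torczon [16]: the directions must include generators of the tangent cone of the nearby constraints [12,14,15]. Roberts and Royer [18] ask instead that they represent all short feasible displacements with bounded coefficients. Other analyses are confined to coordinate directions [4,8,17].

The theorem of [10] allows arbitrary, varying directions in the variables far from their bounds, provided that their limits still span. Its proof treats lower, upper and free variables separately, and builds a spanning set for the free ones.

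We keep the directions as they are and alter the gradient. The altered vector is not new. It is a form of the projected gradient [5], its zero pattern resembles the binding set of Bertsekas [3], and up to sign and ties it is the projection onto the approximate tangent cone in [14, Section 8]. The step that we have not seen elsewhere is to test this vector against the whole direction set, infeasible directions included, through Lemma 2.2.

### 1.3 *Non-monotone*

NM methods, which originate in [13], compare trial values with a reference value $\varphi\ge f(x)$. In [10,11] a trial with step $\tau$ must improve on $\varphi$ by an amount $\sigma(\tau)$. Given $\tau$ and $\varphi$, a point $x\in\mathcal F$ is a *DQP on $\mathcal R^M$* if there is a finite set of directions $\mathcal D$ with $\mathcal D^+=\mathcal R^M$ such that every $d\in\mathcal D$ satisfies

$$x+\tau d\notin\mathcal F\quad\text{or}\quad f(x+\tau d)>\varphi-\sigma(\tau).$$

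Later work includes a unified NM theory based on random orthogonal directions [9], and complexity bounds for an unconstrained NM method with Lipschitz gradients [7].

### 1.4 *Space decomposition*

Decomposition methods such as [2] work on a non-empty *block* $M_i\subseteq N$ at iteration $i$. In [10] a set $L$ records the variables explored without success at the current point and step. Three rules for the blocks are considered there:

- **(a)** $M_i=N$ for all $i$;
- **(b)** $M_i$ runs cyclically through $p$ fixed blocks whose union is $N$;
- **(c)** $M_i$ is any block not contained in $L$.

### 1.5 *Necessary conditions*

The function $f$ is *strictly differentiable* at $x_*\in\mathcal F$, with gradient $g=\nabla f(x_*)$, if

$$\frac{f(x+\tau d)-f(x)}{\tau}\to g^{\mathrm T}d_* \tag{1}$$

whenever $x\to x_*$, $d\to d_*$ and $\tau\downarrow0$ with $x,\,x+\tau d\in\mathcal F$. Such a point is a *KKT point* if, for every $k\in N$,

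$$g^k>0\ \Rightarrow\ x_*^k=s^k,\qquad g^k<0\ \Rightarrow\ x_*^k=t^k. \tag{2}$$

### 1.6 *Assumptions for BCOP*

Fix $\delta>0$. The directions for a block $M$ at a point $x$ have the form

$$\begin{gathered}\mathcal D=\mathcal Q\cup\{\pm e_k:k\in M-A\},\qquad \mathcal Q^+=\mathcal R^A,\\ A\subseteq\{k\in M:s^k+\delta<x^k<t^k-\delta\}.\end{gathered} \tag{3}$$

In particular $\mathcal D^+=\mathcal R^M$. The assumptions refer to the algorithm in Figure 1 below.

**A1** The iterates $x_i$ lie in a compact set.

**A2** $f$ has a lower bound on $\mathcal F$ and is strictly differentiable at each limit point of the iterates.

**A3** $\sigma(\tau)>0$ for $\tau>0$, and $\sigma(\tau)/\tau\to0$ as $\tau\downarrow0$.

**A4** The values $\varphi_i$ are non-increasing and $\varphi_i\ge f(x_i)$. If there are infinitely many successes, then $\varphi_{i+1}\le\varphi_i-\sigma'(\tau_i)$ for infinitely many $i$, where $\sigma'$ is a fixed positive function.

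**A5** Each $\mathcal D_i$ has the form (3) for $M_i$ at $x_i$, and the sizes $|\mathcal D_i|$ are bounded. If $M_i=M$ and $\mathcal D_i\to\mathcal D_*$ along a subsequence, then $\mathcal D_*^+=\mathcal R^M$.

*Remark 1.1* Two of these conditions are implicit in [10]. That $\varphi_i$ never increases is used in the telescoping inequality of [10, Theorem 2.3]. The bound on $|\mathcal D_i|$ is built into the notation of that paper and is used to extract $\mathcal D_*$ in [10, Theorem 2.4]. The theorem is false if either is omitted (Sections 4.2 and 4.3). In all other respects A1–A5 follow from the assumptions of [10]. We do not need $\sigma$ or $\sigma'$ to be increasing.

## 2. Sequential algorithms

With rules (a), (b) and (c), Figure 1 covers, respectively, iteration (11), Figure 1 and Figure 2 of [10], the last with zero stopping tolerance. We omit their restriction on the distance from $x_{i+1}$ to the successful trial point, which only enlarges the class of algorithms.

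> Given $x_0\in\mathcal F$, $\tau_0>0$, $\varphi_0\ge f(x_0)$ and $\mu\in(0,1)$, set $L=\emptyset$. Repeat the following for $i=0,1,\dots$, carrying over $x,\tau,\varphi$ unless a change is stated.
>
> 1. Choose $M_i$ by the block rule and construct $\mathcal D_i$ by (3).
> 2. *Success.* If some $d\in\mathcal D_i$ has $x_i+\tau_id\in\mathcal F$ and $f(x_i+\tau_id)\le\varphi_i-\sigma(\tau_i)$, choose $x_{i+1}\in\mathcal F$ with $f(x_{i+1})\le\varphi_i-\sigma(\tau_i)$, update $\varphi$, and set $L\leftarrow\emptyset$.
> 3. *Failure.* Otherwise set $L\leftarrow L\cup M_i$.
> 4. *Reduction.* If $L=N$, set $\tau_{i+1}=\mu\tau_i$ and $L\leftarrow\emptyset$.

Figure 1. NM pattern search with space decomposition.

At a reduction, call the failures since $L$ was last emptied a *sweep*. They share the same $x$, $\tau$ and $\varphi$, and their blocks cover $N$. Their directions together therefore span $\mathbb R^n$ non-negatively, so every reduction takes place at a DQP on $\mathbb R^n$.

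Since $\varphi_i\ge f(x_i)$, every failure satisfies

$$d\in\mathcal D_i,\ \ x_i+\tau_id\in\mathcal F\quad\Longrightarrow\quad f(x_i+\tau_id)-f(x_i)>-\sigma(\tau_i). \tag{4}$$

The first step is the standard sufficient decrease argument, as in [10].

**Proposition 2.1** *Under A2, A4 and any of the rules (a)–(c), there are infinitely many reductions. Hence $\tau_i\to0$.*

*Proof* Otherwise $\tau_i$ is eventually a constant $\tau>0$. Under rules (a), (b) and (c), respectively, any $1$, $p$ or $n$ consecutive failures include a reduction, so there are infinitely many successes. By A4, $\varphi_i$ never increases and falls infinitely often by at least $\sigma'(\tau)>0$. Thus $f(x_i)\le\varphi_i\to-\infty$, against A2. ■

Now let $g\in\mathbb R^n$, $x\in\mathcal F$ and $\tau>0$. Define $w$, the vector $g$ *masked at* $(x,\tau)$, by

$$w^k=\begin{cases}g^k&\text{if }x-\tau\,\mathrm{sign}(g^k)\,e_k\in\mathcal F,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

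**Lemma 2.2** *Let $\tau\le\delta$ and let $\mathcal D$ have the form (3) at $x$. If $d\in\mathcal D$ and $w^{\mathrm T}d<0$, then $x+\tau d\in\mathcal F$ and $w^{\mathrm T}d=g^{\mathrm T}d$.*

*Proof* A unit vector $d\in\mathcal Q$ moves only variables that are more than $\delta\ge\tau$ away from their bounds. So the step is feasible, and $w$ agrees with $g$ on those variables.

If $d=\pm e_k$, then $w^{\mathrm T}d<0$ forces $w^k\neq0$. So the first line of (5) applies and $d=-\mathrm{sign}(g^k)e_k$, which gives both claims. ■

**Theorem 2.3 (Convergence theorem)** *Under A1–A5 and any of the rules (a)–(c), the points at which reductions take place form an infinite sequence of DQPs on $\mathbb R^n$. This sequence has a limit point, and each of its limit points is a KKT point of the BCOP.*

*Proof* By Proposition 2.1 and A1, only the last claim remains. Let $x_*\in\mathcal F$ be such a limit point, let $g=\nabla f(x_*)$, and fix $k\in N$.

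Every sweep contains a failure whose block contains $k$. So there is an infinite set $K$ of failures along which $k\in M_i$, $\tau_i\le\delta$ and $x_i\to x_*$. Let $w_i$ be the fixed vector $g$ masked at $(x_i,\tau_i)$. There are finitely many possibilities for $M_i$, $w_i$ and $|\mathcal D_i|$, and the unit sphere is compact. After thinning $K$ we therefore have

$$M_i=M,\qquad w_i=w,\qquad \mathcal D_i\to\mathcal D_*\qquad(i\in K).$$

Suppose that $w^{\mathrm T}d_*<0$ for some $d_*\in\mathcal D_*$, and take $d_i\in\mathcal D_i$ with $d_i\to d_*$. For large $i\in K$ we have $w^{\mathrm T}d_i<0$, so Lemma 2.2 gives $x_i+\tau_id_i\in\mathcal F$ and $w^{\mathrm T}d_i=g^{\mathrm T}d_i$. By (1), (4) and A3,

$$w^{\mathrm T}d_*=g^{\mathrm T}d_*=\lim_{i\in K}\frac{f(x_i+\tau_id_i)-f(x_i)}{\tau_i}\ge\lim_{i\in K}\frac{-\sigma(\tau_i)}{\tau_i}=0,$$

a contradiction. Hence $w^{\mathrm T}d\ge0$ for all $d\in\mathcal D_*$, and so for all $d\in\mathcal D_*^+=\mathcal R^M$. Taking $d=\pm e_k$ yields $w^k=0$.

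If $g^k>0$, (5) now says that $x_i^k-\tau_i<s^k$ for all $i\in K$, so $x_*^k=s^k$. If $g^k<0$, it says that $x_i^k+\tau_i>t^k$, so $x_*^k=t^k$. This is (2). ■

Rules (a), (b) and (c) give Corollary 2.5, Theorem 2.8 and Proposition 2.12 of [10], respectively. The result for a single subspace follows too.

**Corollary 2.4** *Let $M_i=M$ for all $i$, and replace the test $L=N$ by $L=M$. Under A1–A5, a subsequence of DQPs on $\mathcal R^M$ converges to a point that satisfies (2) for all $k\in M$.*

*Proof* Each failure is now a sweep, and the proofs above apply to each $k\in M$. ■

When the iterates keep the variables outside $M$ fixed, as [10, Theorem 2.4] presupposes, these are the KKT conditions of the restricted problem.

## 3. Parallel algorithms

In the parallel algorithm [10, Figure 3], each processor runs Figure 1 with rule (c). Immediately after a reduction, it may replace its point by an acceptable feasible point received from another processor, and update $\varphi$.

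**Corollary 3.1** *The conclusion of Theorem 2.3 holds for every processor that performs infinitely many iterations and whose own sequence, imported points included, satisfies A1–A5.*

*Proof* An exchange takes place while $L=\emptyset$ and does not alter $\tau$. The description of a sweep and inequality (4) are therefore unchanged, and so are the proofs of Proposition 2.1 and Theorem 2.3. ■

Nothing is assumed about the survival of the other processors. This is the fault tolerance stated in [10].

## 4. Implementation issues

### 4.1 *Stopping criteria*

With more smoothness, Lemma 2.2 also yields an estimate of the kind obtained in [14,15]. Its constant $\kappa$ is the ordinary cosine measure of the direction sets, with no reference to the constraints. Let $\mathcal P$ denote projection onto $\mathcal F$.

**Proposition 4.1** *Let $\nabla f$ be Lipschitz on $\mathcal F$ with constant $\lambda$. Let $\kappa>0$ be such that, for all $i$ and $v\in\mathcal R^{M_i}$, some $d\in\mathcal D_i$ has $v^{\mathrm T}d\le-\kappa\|v\|$. If a reduction takes place at $x$ with $\tau\le\delta$ and $\varphi\ge f(x)$, then*

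$$\|x-\mathcal P(x-\nabla f(x))\|_\infty\le\max\left\{\tau,\ \frac1\kappa\left(\frac{\lambda\tau}{2}+\frac{\sigma(\tau)}{\tau}\right)\right\}.$$

*Proof* Let $w$ be $g=\nabla f(x)$ masked at $(x,\tau)$. By (5), the $k$th component of $x-\mathcal P(x-g)$ has modulus at most $\max\{\tau,|w^k|\}$.

If $w^k\ne0$, take a failure $i$ of the sweep with $k\in M_i$. The hypothesis, applied to the projection of $w$ onto $\mathcal R^{M_i}$, gives $d\in\mathcal D_i$ with $w^{\mathrm T}d\le-\kappa|w^k|$. By Lemma 2.2 and (4),

$$-\sigma(\tau)<f(x+\tau d)-f(x)\le\tau g^{\mathrm T}d+\tfrac12\lambda\tau^2\le-\tau\kappa|w^k|+\tfrac12\lambda\tau^2,$$

which is the required bound on $|w^k|$. ■

### 4.2 *Updating of $\varphi$*

The update proposed in [10] at a success is $\varphi_{i+1}=(1-\beta)f(x_{i+1})+\beta\varphi_i$, with $0\le\beta\le0.9$. It gives $f(x_{i+1})\le\varphi_{i+1}\le\varphi_i-0.1\,\sigma(\tau_i)$, so A4 holds.

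If $\varphi_i$ may increase freely, the theorem fails. Take $\mathcal F=[0,3]$, $f(x)=x$, $\sigma(\tau)=\sigma'(\tau)=\tau^2$, $\tau_0=1$ and $\mathcal D_i=\{\pm1\}$. Let $(x_i,\varphi_i)$ alternate between $(1,5)$ and $(2,4)$. Every iteration is a success, and all the other conditions in A1–A5 hold. The iterates never approach the only KKT point, which is $0$.

### 4.3 *Construction of $\mathcal D$*

The construction in [10, Section 4.9] uses at most $2n$ directions. Without a bound on their number, the limit condition in A5 can be vacuous.

Take $\mathcal F=[-1,1]^2$, $f(x)=x^1$, $x_0=0$, $\varphi_0=0$, $\sigma(\tau)=\tau^2$, $\tau_0=\delta=1/2$ and $A=M_i=N$. Let $\mathcal D_i$ consist of $e_1$, the two unit vectors with first component $-\tau_i/2$, and $i$ further unit vectors with positive first component. Each set spans $\mathbb R^2$ non-negatively, and no two have the same size, so no subsequence converges. All trial values are at least $-\tau_i^2/2>-\sigma(\tau_i)$. Every iteration thus fails, and the algorithm stays at $0$, which is not a KKT point.

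## 5. Final remarks

The complete convergence proof consists of Proposition 2.1, Lemma 2.2 and Theorem 2.3. The step size argument and the limit of difference quotients are inherited from [1,6,10]. The simplification has two sources.

First, masking removes the geometry of the active constraints. The proof in [10] fixes the set $A$ along a subsequence, classifies the variables of $x_*$ into three types, and constructs a spanning set for the free variables. It then passes through separate necessary conditions (Lemmas 1.6 and 1.7 and Corollary 1.8 there). A proof along the lines of [14,15] would first have to deduce from A5 that the feasible directions generate the appropriate cones, uniformly or in the limit. Here A5 is applied once, exactly as stated, and no spanning property of a subset of the directions has to be proved.

Second, the KKT conditions are verified one variable at a time, so one failure from each sweep suffices. The length of the sweeps and the order of their blocks need not be stabilized, as they are in [10, Remark 2.11]. This is why the static, dynamic and parallel algorithms need no separate analysis.

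Lemma 2.2 depends on the product structure of the box and on the form (3) of the directions. We make no claim for general linear constraints.
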